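\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cube}{\{-1,1\}^n}

\title{Optimal list decoding from a second moment inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
A short, self-contained proof is given for a theorem of Hązła: binary codes of
rate $R$ that achieve capacity on the erasure channel (in the sense of entropy)
can be list decoded on BSC$(\eps)$ whenever $4\eps(1-\eps)>1-R$, with vanishing
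average error and a list size that is optimal up to a factor $2^{o(n)}$.
The proof needs no entropy inequality. It compares the mean and the variance
of the two channel outputs and applies Cauchy--Schwarz.
\end{abstract}

This note is based on an elementary comparison between the binary symmetric
channel (BSC) and the binary erasure channel (BEC). Roughly, if an input looks
close to uniform after the BEC, then its output on a sufficiently noisy BSC
avoids every small set. We write bits as $\pm1$ and erasures as $0$. For
$w\in\{-1,0,1\}^n$, we let $|w|$ be the number of nonzero coordinates, and we say
that $x\in\cube$ \emph{agrees} with $w$ if $x_i=w_i$ on all of them.

\begin{theorem}\label{thm:sets}
Let $0\le\eta\le4\eps(1-\eps)$. Let $Y$ and $W$ be the outputs of BSC$(\eps)$ and
BEC$(\eta)$ on a random input $X\in\cube$, and put
$L(w):=2^{|w|}\Pr[X\text{ agrees with }w]$.
Then, for every $A\subseteq\cube$ and $K>0$,
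\begin{align*}
  \Pr[Y\in A]\le\sqrt{K|A|/2^n}+\sqrt{\Pr[L(W)>K]}\;.
\end{align*}
\end{theorem}

Taking for $A$ the set of words that have too many codewords nearby, we obtain
the main result of~\cite{Haz22}. To state it, say that a family of codes
$C_n\subseteq\cube$ has rate $R$ if $\frac1n\log|C_n|\to R$.

\begin{definition}[Capacity in the sense of entropy, \cite{Haz22}]
\label{def:capacity}
A family $\{C_n\}$ of rate $R$ \emph{achieves capacity on the BEC} if, for some
erasure probabilities $\eta_n\to1-R$, a uniform codeword $X\in C_n$ and its
output $W$ on BEC$(\eta_n)$ satisfy $H(X|W)=o(n)$.
\end{definition}

\begin{theorem}[Theorem~3 in \cite{Haz22}]\label{thm:list}
Suppose that $\{C_n\}$ has rate $R$ and achieves capacity on the BEC, and that
$4\eps(1-\eps)>1-R$. Then there are decoders $D:\cube\to C_n^k$ with list size
\begin{align*}
  k=\exp_2\Big(\big(R-1+h(\eps)\big)n+o(n)\Big)
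\end{align*}
such that $\Pr[X\notin D(Y)]\to0$, where $X$ is a uniform codeword of $C_n$ and
$Y$ is its output on BSC$(\eps)$.
\end{theorem}

The codes need not be linear. The list size cannot be improved beyond the
$o(n)$ term, by a bound of Rao and Sprumont~\cite{RS22}
(see Remark~\ref{rem:optimal}).

The proof in~\cite{Haz22} starts from Samorodnitsky's entropy
inequality~\cite{Sam16}, deduces that $H(Y)=n-o(n)$, and then converts this
estimate into a decoder. Shorter proofs of that inequality are due to
Polyanskiy and Wu~\cite{PW17} and to Kougang-Yombi and Hązła~\cite{KH24}. Even
with them, the route has three steps: an analytic inequality for the entropy of
one noisy bit, a tensorization by the chain rule, and the conversion. Our proof
never estimates $H(Y)$. Its one-bit step is the computation of a mean and a
variance, the passage to $n$ bits is the orthogonality of monomials, and what
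remains is Cauchy--Schwarz and counting. Entropy enters only when Markov's
inequality is applied to the hypothesis. The whole argument is in
Sections~\ref{sec:prelim}--\ref{sec:list}. Section~\ref{sec:entropy}, which is
not needed for Theorem~\ref{thm:list}, shows that the same second moment
inequality also yields Samorodnitsky's.

Several ingredients are borrowed. The decoder is essentially the one
in~\cite{Haz22}. Evaluating a multilinear polynomial on inputs with matching
moments is familiar from the invariance principle~\cite{MOO10}. Makur and
Polyanskiy~\cite{MP18} characterized the less noisy order of channels by a
quadratic quantity, the $\chi^2$-divergence. Closest in method are the
\emph{variance-dominating signed lifts} of Zhu and Wang~\cite{ZW26}, studied
further by Hirche~\cite{Hir26}, which compare quantum channels through unbiased
estimators of no larger variance. Lemma~\ref{lem:moments} is an explicit classical
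example of such a lift. Our contribution is to apply it directly to the set
on which the list decoder overflows.

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the logarithm to base two, $\exp_2(u):=2^u$, and
$h(\eps):=-\eps\log\eps-(1-\eps)\log(1-\eps)$. Acting independently on the
coordinates, BSC$(\eps)$ negates a bit with probability $\eps$, and BEC$(\eta)$
replaces it by $0$ with probability $\eta$.

Throughout, $0\le\eta\le4\eps(1-\eps)$, and $X,Y,W,L$ are as in
Theorem~\ref{thm:sets}. We denote by $Y'$ and $W'$ the outputs of the same two
channels on an input that is uniform over all of $\cube$. Then $Y'$ is uniform.
Since erasures are independent of the input, $L$ is a likelihood ratio:
\begin{align}\label{eq:ratio}
  \Pr[W=w]=L(w)\Pr[W'=w]\;.
\end{align}

Every real function on $\cube$ extends to a multilinear polynomial on
$\mathbb{R}^n$, that is, one of degree at most one in each variable.

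\section{A second moment inequality}\label{sec:moments}

Let $\rho:=1-2\eps$ and $\lambda:=1-\eta$, so that our assumption on the channels
reads $\rho^2\le\lambda$. Put $a:=\rho/\lambda$ (and $a:=0$ if $\lambda=0$).
In both cases $a\lambda=\rho$ and $a^2\lambda\le1$.

\begin{lemma}\label{lem:moments}
For every input distribution and every multilinear polynomial $g$,
\begin{align*}
  \EE g(aW)=\EE g(Y)\qquad\text{and}\qquad \EE g(aW)^2\le\EE g(Y)^2\;.
\end{align*}
\end{lemma}

\begin{proof}
By averaging, we may assume that the input is a fixed word $x$. Then each of the
vectors $aW$ and $Y$ has independent coordinates with means $\rho x_i$. The
variances are $a^2\lambda-\rho^2$ for $aW$, and $1-\rho^2$ for $Y$.
Expand $g$ around the common mean:
\begin{align*}
  g(u)=\sum_{T\subseteq[n]}b_T\prod_{i\in T}(u_i-\rho x_i)\;.
\end{align*}
If $V$ has independent coordinates with means $\rho x_i$ and variance
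$\sigma^2$, then the products in this expansion are orthogonal at $u=V$. Hence
$\EE g(V)=b_\emptyset$ and $\EE g(V)^2=\sum_Tb_T^2\sigma^{2|T|}$. The first
expression does not depend on $\sigma^2$, the second is nondecreasing in it,
and $a^2\lambda-\rho^2\le1-\rho^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sets}}\label{sec:sets}

Let $g$ be the multilinear extension of the indicator of $A$.
Lemma~\ref{lem:moments}, applied to $X$ and to the uniform input, gives
\begin{align*}
  \EE g(aW)=\Pr[Y\in A]\;,\qquad \EE g(aW)^2\le1\;,\qquad
  \EE g(aW')^2\le|A|/2^n\;.
\end{align*}
Split the first expectation according to whether $L(W)\le K$, and apply
Cauchy--Schwarz to both parts:
\begin{align*}
  \Pr[Y\in A]\le\sqrt{\EE\big[g(aW)^2\,\mathbf{1}_{L(W)\le K}\big]}
  +\sqrt{\EE g(aW)^2\cdot\Pr[L(W)>K]}\;.
\end{align*}
By~\eqref{eq:ratio}, the expectation under the first root is at most
$K\EE g(aW')^2\le K|A|/2^n$. The expectation under the second root is at most
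$1$.\qed

\section{Proof of Theorem~\ref{thm:list}}\label{sec:list}

We prove a bound that holds for a single code.

\begin{lemma}\label{lem:finite}
Let $X$ be uniform over a code $C\subseteq\cube$. Let $0<\eps<1$,
$0\le\eta\le4\eps(1-\eps)$ and $t>0$, and put $c:=|\log\frac{1-\eps}{\eps}|$.
There is a decoder $D$ that lists at most
$k:=\exp_2\big((h(\eps)-\eta)n+(c+4)t\big)$ codewords and satisfies
\begin{align*}
  \Pr[X\notin D(Y)]\le\frac{n}{t^2}+2^{-t}+\sqrt{\frac{H(X|W)}{t}+\frac{n}{t^2}}\;.
\end{align*}
\end{lemma}

\begin{proof}
Call $x,y\in\cube$ \emph{close} if their Hamming distance $d$ satisfies
$|d-\eps n|\le t$. For such a pair, the BSC turns $x$ into $y$ with probability
\begin{align}\label{eq:close}
  \eps^d(1-\eps)^{n-d}\in\big[2^{-h(\eps)n-ct},\,2^{-h(\eps)n+ct}\big]\;,
\end{align}
so each $x$ is close to at most $2^{h(\eps)n+ct}$ words. Let $A$ be the set of
words that are close to more than $k$ codewords. Counting close pairs,
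\begin{align*}
  |A|\le|C|\,2^{h(\eps)n+ct}/k=|C|\,2^{\eta n-4t}\;.
\end{align*}
On receiving $y\notin A$, the decoder lists all codewords close to $y$; on
$y\in A$ it gives up. It fails only if $Y\in A$ or if $X$ and $Y$ are not close.
The latter has probability at most $n/t^2$ by Chebyshev's inequality.

To bound $\Pr[Y\in A]$, apply Theorem~\ref{thm:sets} with
$K:=2^{(1-\eta)n+2t}/|C|$, for which $K|A|/2^n\le2^{-2t}$. Let $N(w)$ be the
number of codewords that agree with $w$, so that $L(w)=2^{|w|}N(w)/|C|$. Given
$W$, the input is uniform over $N(W)\ge1$ codewords, and hence
$\EE\log N(W)=H(X|W)$. By the inequalities of Markov and Chebyshev,
\begin{align*}
  \Pr[L(W)>K]\le\Pr[\log N(W)>t]+\Pr\big[|W|>(1-\eta)n+t\big]
  \le\frac{H(X|W)}{t}+\frac{n}{t^2}\;.
\end{align*}
Substituting both estimates into Theorem~\ref{thm:sets} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
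Since $4\eps(1-\eps)>1-R\ge0$, we have $0<\eps<1$, and the sequence from
Definition~\ref{def:capacity} satisfies $\eta_n\le4\eps(1-\eps)$ for large $n$.
Apply Lemma~\ref{lem:finite} with $\eta=\eta_n$ and
$t=n^{3/4}+\sqrt{nH(X|W)}$. As $H(X|W)=o(n)$, the error probability tends to
zero and $t=o(n)$. As $\eta_n\to1-R$, it follows that
$\log k=(R-1+h(\eps))n+o(n)$.\footnote{To get lists of one exact length, pad
them to length $\lfloor k\rfloor$. Once the error probability is below one we
have $k\ge1$, so the rounding changes $\log k$ by at most one.}
\end{proof}

\begin{remark}
The rate does not appear in Lemma~\ref{lem:finite}. Thus, for $0<\eps<1$ and
$\eta\le4\eps(1-\eps)$, any family with $H(X|W)=o(n)$ on BEC$(\eta)$ can be list
decoded on BSC$(\eps)$ with vanishing average error and list size
$2^{(h(\eps)-\eta)n+o(n)}$, whether or not it achieves capacity. Theorem~1.2
in~\cite{KH24} gives this exponent for transitive linear codes. That theorem
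also treats $\eta>4\eps(1-\eps)$, which our argument does not.
\end{remark}

\begin{remark}\label{rem:optimal}
The matching lower bound (Claim~30 in~\cite{RS22}) can be seen
from~\eqref{eq:close}. For any decoder with lists of size $k$, at most $k2^n$
pairs $(x,y)$ have $x\in D(y)$. Therefore,
$\Pr[X\in D(Y)]\le n/t^2+k\,2^{(1-h(\eps))n+ct}/|C|$. With $t=n^{3/4}$, vanishing
error at rate $R$ forces $\log k\ge(R-1+h(\eps))n-o(n)$.
\end{remark}

\section{The entropy inequality}\label{sec:entropy}

Finally, we recover Samorodnitsky's inequality in the form of Theorem~1
in~\cite{Haz22}. The proof combines Lemma~\ref{lem:moments} with the commutative
case of Kosaki's variational formula for relative entropy~\cite{Kos86}, which we
derive along the way.

\begin{corollary}[\cite{Sam16}]
If $0\le\eta\le4\eps(1-\eps)$, then every random variable $X\in\cube$ satisfies
$H(X|Y)\le(h(\eps)-\eta)n+H(X|W)$.
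\end{corollary}

\begin{proof}
Let $M(y):=2^n\Pr[Y=y]$ be the likelihood ratio of $Y$ to $Y'$, and let $s>0$.
For $u\ge0$, the minimum of $u(1-z)^2+sz^2$ over real $z$ equals $us/(u+s)$.
Minimizing pointwise over functions $\phi$ on $\{-1,0,1\}^n$ and $g$ on $\cube$,
\begin{align*}
  \EE\frac{s}{L(W)+s}&=\min_\phi\Big\{\EE\big(1-\phi(W)\big)^2+s\EE\phi(W')^2\Big\}\\
  &\le\min_g\Big\{\EE\big(1-g(Y)\big)^2+s\EE g(Y')^2\Big\}=\EE\frac{s}{M(Y)+s}\;.
\end{align*}
For the inequality, extend $g$ multilinearly, take $\phi(w)=g(aw)$, and apply
Lemma~\ref{lem:moments} to $1-g$ and to $g$. Since
$\ln u=\int_0^\infty\big(\frac1{1+s}-\frac1{u+s}\big)\,ds$ for $u>0$, dividing by
$s$ and integrating gives $\EE\log M(Y)\le\EE\log L(W)$.

By the chain rule, $\EE\log M(Y)=n-H(Y)=(1-h(\eps))n-H(X)+H(X|Y)$. By Bayes'
rule, $\Pr[X=x|W=w]=2^{|w|}\Pr[X=x]/L(w)$ for every possible pair $(x,w)$, so
$\EE\log L(W)=(1-\eta)n-H(X)+H(X|W)$. Comparing the two expressions proves the
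corollary.
\end{proof}

\end{document}
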